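\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\lm}{\rightharpoonup}
\newcommand{\fr}{\rightrightarrows}
\newcommand{\en}{\mathit{en}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\STR}{\mathsf{STR}}
\newcommand{\TR}{\mathsf{TR}}
\newcommand{\RES}{\mathsf{RES}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\paragraph}[1]{\smallskip\par\noindent\textbf{#1.}\ }

\title{Limits of Stubborn Transaction Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Stubborn transaction reduction (STR) uses state-dependent movers to make every transaction as long as possible. We determine how far this is from the best choice of transaction boundaries, counting stored states. The published mover tests can miss invariant violations, so we repair them first.

For $p$ threads and non-branching post-phases of at most $n$ steps, the reduced system has at most $(n+1)^p-n^p$ times the optimal number of states, plus one, and this factor is exact. STR can even store exponentially more states than Lipton's static reduction. With a guard-based stubborn analysis, no polynomial-time per-state rule for ending post-phases achieves a factor below $(n+1)^{p-1}$, unless $\mathsf{P}=\mathsf{PSPACE}$. Given the explicit state space, the optimum is NP-hard to compute for two threads. If post-phases may branch, it is as hard to approximate as directed multicut.

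For non-branching post-phases, the loss disappears once suspended threads may resume. The resulting on-the-fly search stores, on every program, no more states than the best choice of boundaries.
\end{abstract}

\section{Introduction}

Transaction reduction (TR)~\cite{lipton} lets a model checker run one thread for several steps without scheduling any other. A transaction consists of right movers (the \emph{pre-phase}), one commit, and left movers (the \emph{post-phase}). Only the states between transactions are stored.

Laarman's stubborn transaction reduction (STR)~\cite{str} classifies movers anew in every state. It borrows the stubborn-set analysis of partial-order reduction (POR) to rule out conflicting actions, and then prolongs each transaction as far as the movers allow. Since the mover tests are decided exactly in polynomial time, STR is presented in~\cite{str} as optimal and free of heuristics, in contrast to POR.

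However, a transaction may also end earlier than it has to. Consider two threads, where \texttt{use} locks and unlocks a mutex:
\begin{align*}
\mathit{worker}&:=\texttt{commit; lock(m1); ...; lock(mn); ...}\\
\mathit{neighbour}&:=\texttt{use(m1); ...; use(mn); ...}
\end{align*}
Static TR always suspends the worker directly after its commit. STR continues over every mutex that the neighbour has finished with. \emph{The location at which the worker is suspended therefore records how far the neighbour had got.} This record remains after the neighbour moves on, and the records of different threads multiply.

We measure this loss against $\OPT$, the least number of states stored by any valid choice of transaction boundaries. The choice may depend on the state and may use full knowledge of the state space. Let $p$ be the number of threads and $n$ the length of the longest post-phase of STR. Post-phases do not branch unless we say otherwise; pre-phases may. We prove the following.
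\begin{enumerate}
\item There are programs with $O(p)$ actions on which static TR stores $O(p)$ states and STR at least $2^{p-1}$, in every search order (Theorem~\ref{th:exp}).
\item STR stores at most $((n+1)^p-n^p)\cdot\OPT+1$ states. Without the subsumption shortcut of~\cite{str}, programs using only mutexes approach this factor, even against static TR (Theorem~\ref{th:exact}).
\item With the guard-based stubborn analysis, no polynomial-time per-state rule for ending post-phases has a factor below $(n+1)^{p-1}$, unless $\mathsf P=\mathsf{PSPACE}$ (Theorem~\ref{th:rule}). Such rules can thus improve the worst case of STR by at most a factor $p$.
\item Computing $\OPT$ from the explicit state space is NP-hard for $p=n=2$. With branching post-phases, two threads make it as hard to approximate as directed multicut (Theorem~\ref{th:hard}).
\item If every commit may be followed by left movers of \emph{all} threads, an on-the-fly search preserves invariants and stores at most $\OPT$ states on every program (Theorem~\ref{th:res}).
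\end{enumerate}

These results concern STR with repaired mover tests. Each of the two tests printed in~\cite{str} misses a violation in a program of at most five actions (Proposition~\ref{pr:bug}). All bounds count stored states, not running time. Proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}

\paragraph{Programs}
Each of the $p$ threads is a finite control-flow graph. The edges of thread $i$ form its set $A_i$ of \emph{actions}; all other actions are \emph{remote} for $i$. An action is a deterministic guarded assignment over variables with finite domains. Its guard is a conjunction of \emph{tests}, one of which checks the location of the thread. The set $S$ contains all valuations of locations and variables, $\sigma_0$ is the initial state, and $\en(\sigma)$ is the set of actions enabled in $\sigma$. A thread may have several enabled actions. States outside the invariant $\varphi\subseteq S$ are \emph{bad}. The lower-bound constructions use $\varphi=S$.

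\paragraph{Commutativity}
Action $\alpha$ \emph{right-commutes} with $\beta$, and $\beta$ \emph{left-commutes} with $\alpha$, if $\sigma\xrightarrow{\alpha\beta}\tau$ implies $\sigma\xrightarrow{\beta\alpha}\tau$ for all $\sigma,\tau\in S$. An action \emph{enables} a predicate if one of its steps in $S$ turns the predicate from false to true. \emph{Disabling} is the opposite. To disable an action is to disable its guard.

\paragraph{Analyses}
An \emph{analysis} assigns to each thread $i$ and state $\sigma$ a set of actions $W_i(\sigma)\supseteq\en(\sigma)$, such that $W_i(\tau)\subseteq W_i(\sigma)$ whenever a remote step leads from $\sigma$ to $\tau$. The remote actions in $W_i(\sigma)$ are \emph{live} for $i$ in $\sigma$. In particular, every action that the other threads can get to execute without $i$ is live. We use three analyses.
\begin{itemize}
\item The \emph{static} analysis takes the actions at the current location of $i$ and all remote actions.
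\item The \emph{control-flow} analysis keeps only those remote actions that are reachable in the control-flow graphs from the current locations, as in~\cite{vmcai}.
\item The \emph{stubborn} analysis takes the least set $W$ that contains an action whenever each of its tests that is false in $\sigma$ is enabled by some action in $W\setminus A_i$. This is the guard-based reasoning with necessary enabling sets used in~\cite{str}.
\end{itemize}
An analysis is \emph{dynamic} if it is pointwise contained in the control-flow analysis. The stubborn analysis is dynamic (Appendix~\ref{app:basic}).

\section{Transactions and Their Boundaries}

\subsection{Dynamic movers}

A \emph{necessary enabling set} (NES) of an action disabled in $\sigma$ is a set of actions, one of which occurs on every path from $\sigma$ that enables it. In~\cite{str}, a set $B$ is \emph{semi-stubborn} in $\sigma$ if two conditions hold. It contains a NES of each disabled member, and it contains all actions with which an enabled member fails to commute in the relevant direction.

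The left test~\cite[Eq.~3]{str} asks for such a set with $B\cap\en(\sigma)=A_i\cap\en(\sigma)$. The right test~\cite[Eq.~4]{str} for a step $\sigma\xrightarrow{\alpha}\sigma'$ of thread $i$ asks for $B\cap\en(\sigma)=\{\alpha\}$ and $B\cap\en(\sigma')\subseteq A_i$.

\begin{proposition}\label{pr:bug}
With these tests and longest transactions, Algorithm~1 of~\cite{str} misses the violation of $\neg\mathtt{err}$ in both programs below. Initially $\mathtt x=0$, $\mathtt{err}$ is false and $\mathtt m$ is free. Braces enclose one action.
\begin{align*}
&\text{(a)}\quad\texttt{x:=1; x:=0}\ \parallel\ \texttt{skip; \{await x=1; err:=true\}}\\
&\text{(b)}\quad\texttt{x:=1; lock(m)}\ \parallel\ \texttt{await x=1; lock(m); err:=true}
\end{align*}
\end{proposition}

In (a), the right test accepts a NES that the tested action itself discharges. In (b), the left test accepts an action that another thread can disable. The proposition concerns the printed definitions; we have not examined the implementation. The repair is to evaluate the right test \emph{after} the step, and to require that a left mover stays enabled, like a key action in weak stubborn sets~\cite{valmari91}.

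\begin{definition}[Movers]\label{def:mover}
Fix an analysis. A step $\sigma\xrightarrow{\alpha}\sigma'$ of thread $i$ is
\begin{itemize}
\item \emph{right-moving} if $\alpha$ does not disable $\varphi$ and right-commutes with every action live for $i$ in $\sigma'$;
\item \emph{left-moving}, written $\sigma\lm_i\sigma'$, if $W_i(\sigma)\cap A_i=\{\alpha\}$, $\alpha$ does not enable $\varphi$, and $\alpha$ left-commutes with, and is not disabled by, every action live for $i$ in $\sigma$;
\item \emph{free}, written $\sigma\fr_i\sigma'$, if it is both.
\end{itemize}
A step that is not right-moving is a \emph{commit}.
\end{definition}

We drop the index $i$ when any thread may move. A left-moving step is the only step of its thread, so post-phases do not branch. This is narrower than~\cite{str}; Section~\ref{s:tract} returns to the branching case.

\begin{lemma}\label{lem:sq}
Let $\sigma\xrightarrow{\alpha}\sigma'$, and let $\beta$ belong to another thread. Say that $\alpha,\beta$ \emph{form a square} at $\sigma$ if $\alpha\beta$ and $\beta\alpha$ both lead from $\sigma$ to one state.
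\begin{enumerate}
\item[(a)] If the step is left-moving and $\beta\in\en(\sigma)$, they form a square.
\item[(b)] If the step is right-moving and $\beta\in\en(\sigma')$, they form a square.
\item[(c)] If they form a square and the step is left-moving (right-moving), then so is the $\alpha$-step taken after $\beta$.
\end{enumerate}
\end{lemma}

\subsection{Placements}

An \emph{$i$-path} consists of steps of thread $i$. It is \emph{committing} if its last step is a commit, and \emph{minimal} if it contains no other commit.

\begin{definition}[Placement]
A set $X\ni\sigma_0$ of reachable states is a \emph{placement} if, for every committing $i$-path from a state of $X$ to a state $u$, we have $u\lm_i^*x$ for some $x\in X$. The least size of a placement is $\OPT$.
\end{definition}

The external states of a reduced transaction system form a placement, wherever it chooses to end its pre- and post-phases. As in~\cite{str}, a transaction that never leaves its pre-phase stores nothing.

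A \emph{longest transaction} is a minimal committing $i$-path followed by as many steps $\lm_i$ as possible. Let $\STR$ be the set of states reached from $\sigma_0$ by longest transactions, and let $\TR$ be this set for the static analysis. The \emph{post-phase length} is the largest number of steps after the first commit in a longest transaction from a state of $\STR$. We use $\STR$ only when this length is finite.

Algorithm~1 of~\cite{str} adds a \emph{subsumption shortcut}: it abandons a transaction that meets a stored state. It then stores a subset of $\STR$ that depends on the search order.

\begin{lemma}\label{lem:pl}
(a) A placement contains a bad state iff a bad state is reachable. (b) $\STR$ is a placement. (c) A placement remains one when the sets $W_i(\sigma)$ shrink. In particular, $\OPT\le|\TR|$ for every dynamic analysis.
\end{lemma}

\section{Comparison between STR and the Optimum}

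\subsection{Static versus dynamic transactions}

One gadget creates the conflicts that we need. To let $\alpha$ \emph{wait for} a remote action $\beta$, take a fresh Boolean $f$ that is initially true. Add the test $f$ to $\alpha$ and the assignment $f:=\mathit{true}$ to $\beta$. Reachable behaviour is unchanged. The only commutation lost is that $\beta$ no longer right-commutes with $\alpha$. (This needs $\beta\alpha$ to be executable somewhere in $S$, which holds in all our uses.) Two actions \emph{conflict} if each waits for the other.

The program $P(q,n,H)$ has a manager, workers $1,\dots,q$, and a variable $\turn$, initially $0$. Worker $i$ starts in location $\bot$ and the manager in $u_1$. For $1\le i\le q$, $1\le k\le n$ and $0\le d\le n$, the actions are:
\[
\begin{array}{llll}
\text{worker }i\colon\quad & c_i\colon & \bot\to0 & \texttt{await }\turn=i;\ \turn:=0\\
& r_{i,k}\colon & k-1\to k & \texttt{skip}\\
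& t_i\colon & n\to0 & \texttt{skip}\\
\text{manager}\colon & s_{i,d}\colon & u_i\to v_{i,d} & \turn:=i\\
& a_{i,d}\colon & v_{i,d}\to u_{i+1}\quad & \texttt{await }\turn=0
\end{array}
\]
The manager ends in a cycle of $H$ skips through $u_{q+1}$. Every $t_i$ conflicts with every action of the manager, and $r_{i,d+1}$ waits for $a_{i,d}$ when $d<n$.

The manager thus picks a value $d$ for each worker and then forgets it. Under STR, the location of the worker remembers it.

\begin{theorem}\label{th:exp}
For $q,n,H\ge1$, the program $P(q,n,H)$ has $|\TR|=q(2n+3)+H$. Under every dynamic analysis, its post-phase length is $n$ and STR stores at least $H(n+1)^q$ states. This also holds with the subsumption shortcut, in every search order.
\end{theorem}

For $n=H=1$, static TR stores $5q+1$ states and STR at least $2^q$. Discovering more movers can therefore cost an exponential factor.

\subsection{The exact ratio}

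The \emph{count vector} of a run lists the number of steps of each thread. The next lemma shows that the states reached from a placement by free steps again form a placement.

\begin{lemma}\label{lem:shadow}
Let $X$ be a placement, and let $x\fr^*\sigma$ with $x\in X$ and count vector $v$. Let a committing $i$-path lead from $\sigma$ to $u$. Then there are $x'\in X$ and $u'$ with $u\lm_i^*u'$ and $x'\fr^*u'$. The count vector of the latter run is $v$ with its $i$-th entry set to $0$.
\end{lemma}

Consequently, every state of $\STR$ lies a few free steps beyond a state of the optimal placement. Counting the possible offsets gives an upper bound.

The matching example is a ring $R(p,n,M)$ of threads, indexed modulo $p$, with mutexes $g$ and $m_{i,k}$ for $1\le k\le n$. A mutex is either free or names its owner. The \emph{block} $[x_1,\dots,x_l]$ locks $x_1,\dots,x_l,g$ one at a time. It then releases them in one action, which tests that the thread owns them. Thread $i$ runs
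\[
\underbrace{[m_{i-1,1}];\ \dots;\ [m_{i-1,n}]}_{\text{prologue}};\qquad
\texttt{loop forever }\{\ M\text{ copies of }[m_{i,1},\dots,m_{i,n}]\ \}.
\]

\begin{theorem}\label{th:exact}
Let $p\ge2$, $n\ge1$ and $\Lambda=(n+1)^p-n^p$.
\begin{enumerate}
\item[(a)] For every analysis and every $p$-thread program of post-phase length at most $n$, we have $|\STR|\le\Lambda\cdot\OPT+1$.
\item[(b)] Under every dynamic analysis, $R(p,n,M)$ has post-phase length $n$ and satisfies $|\STR|\ge\Lambda M^p$ and $\OPT\le|\TR|\le(M+n)^p$.
\end{enumerate}
Letting $M\to\infty$ shows that $\Lambda$ cannot be lowered.
\end{theorem}

With the subsumption shortcut, (a) still applies, and Theorem~\ref{th:exp} gives the lower bound $(n+1)^{p-1}$ as $H\to\infty$. The two bounds are within a factor $p$, since $\Lambda+1\le p(n+1)^{p-1}$.

\subsection{Tractability and heuristics}\label{s:tract}

One may hope for a better way to decide, state by state, where a post-phase ends. A \emph{rule} is a deterministic polynomial-time procedure with three inputs: the program, the list of stored states (marking those already expanded), and the current transaction. It selects the next state to expand. In each post-phase state, it decides whether the transaction ends there. It keeps no other memory. The search may use the subsumption shortcut.

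\begin{theorem}\label{th:rule}
Fix $p\ge2$, $n\ge1$ and $\rho<(n+1)^{p-1}$, and use the stubborn analysis. Unless $\mathsf P=\mathsf{PSPACE}$, no rule stores at most $\rho\cdot\OPT$ states on all $p$-thread programs of post-phase length at most $n$.
\end{theorem}

The optimum remains hard when the whole state space is given. Here we also consider \emph{branching post-phases}, which~\cite{str} allows. A post-phase of thread $i$ may then continue from $\sigma$ if $W_i(\sigma)\cap A_i$ is non-empty and all its members are enabled and meet the remaining conditions on left movers. All branches are followed. Each must meet the placement no later than the first state from which it cannot continue, and the placement must stay reachable along the way. Allowing branching changes nothing in the programs behind Theorems~\ref{th:exp}--\ref{th:rule}.

\begin{theorem}\label{th:hard}
Use any dynamic analysis. Let the input be a two-thread program together with its $N$ reachable states, their steps and their movers.
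\begin{enumerate}
\item[(a)] Computing $\OPT$ is NP-hard, even for post-phase length $2$.
\item[(b)] With branching post-phases, directed multicut reduces to finding a smallest placement, losing a factor of at most $8$ in the approximation ratio. Hence, for every $\varepsilon>0$, no polynomial-time algorithm achieves ratio $2^{\log^{1-\varepsilon}N}$ unless $\mathsf{NP}\subseteq\mathsf{ZPP}$.
\end{enumerate}
\end{theorem}

\section{Resuming Suspended Threads}

The examples above exploit that a suspended thread stays where it is, even after its next step has become left-moving. We now let it resume.

The relation $\lm$ is confluent (Lemma~\ref{lem:keller}). From each state $\sigma$ it therefore reaches exactly one bottom strongly connected component $C(\sigma)$. Let $\rep(\sigma)$ be the least state of $C(\sigma)$ in a fixed order. If $\lm$ has no cycles, $\rep(\sigma)$ is found by taking left-moving steps of any threads until none remains. Otherwise, the first component completed by Tarjan's algorithm is $C(\sigma)$. The search is:
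\begin{enumerate}
\item Store $\rep(\sigma_0)$.
\item For each stored state, each thread $i$, and each minimal committing $i$-path from that state to a state $u$, store $\rep(u)$.
\end{enumerate}
Let $\RES$ be the set of states stored.

\begin{theorem}\label{th:res}
For every program and analysis, with the movers of Definition~\ref{def:mover}, $\RES$ contains a bad state iff a bad state is reachable. Moreover, $\RES\subseteq\rep(X)$ for every placement $X$. Hence $|\RES|\le\OPT$.
\end{theorem}

This does not contradict Theorems~\ref{th:rule} and~\ref{th:hard}, because $\RES$ need not be a placement: one of its transitions can move several threads. By Lemma~\ref{lem:pl}(c), $\RES$ under a dynamic analysis is never larger than $\TR$. The anomaly of Theorem~\ref{th:exp} thus disappears.

\section{Related Work}

Transactions go back to Lipton~\cite{lipton}, and their use in software model checking to Flanagan and Qadeer~\cite{fq} among others. G\"unther et al.~\cite{vmcai} introduced dynamic mover conditions that remote steps cannot falsify. Our notion of analysis and Lemma~\ref{lem:sq} follow their monotonicity idea and that of~\cite{str}. Farzan and Vandikas~\cite{fv} study reductions under contextual semi-commutativity. Enea et al.~\cite{efk} determine the complexity of checking whether given atomic blocks are sound. We know of no earlier bound on the size of a transaction reduction relative to the best one.

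For POR, it is well known that the smallest stubborn sets need not give the smallest state space~\cite{valmari98}. Herbreteau et al.~\cite{hlw} prove that stateful POR cannot be polynomially close to optimal unless $\mathsf P=\mathsf{NP}$. Theorem~\ref{th:rule} shares their idea of hiding a hard question in the program. Our competitor, however, is confined to the same polynomial-time movers as STR, and the resulting ratio is tight up to a factor $p$. Behrmann et al.~\cite{blp} study which states to store without pruning interleavings. Neele et al.~\cite{nvw} found an unrelated flaw in stutter-preserving stubborn sets.

The map $\rep$ is the representation map of confluence reduction~\cite{gp,bp}. Running all safe deterministic processes before storing a state also occurs in the two-phase algorithm~\cite{ng}. Theorem~\ref{th:res} combines this device with right-moving pre-phases. Its new content is the comparison, program by program, with every placement. Lemma~\ref{lem:keller} is a form of Keller's theorem~\cite{keller}.

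\section{Conclusion}

Longest transactions are a heuristic. For non-branching post-phases, their worst-case loss is exactly $(n+1)^p-n^p$. With the stubborn analysis, polynomial-time per-state rules cannot save more than a factor $p$ of this, unless $\mathsf P=\mathsf{PSPACE}$. Resuming suspended threads removes the loss altogether.

We have no analogue of Theorem~\ref{th:res} for branching post-phases, and we have not measured the running time of resumption. Both questions remain open.

\appendix
\section{Correctness Proofs}\label{app}

For a set $Z$, we write $\sigma\lm^*Z$ if $\sigma\lm^*z$ for some $z\in Z$.

\subsection{Movers and placements}\label{app:basic}

\paragraph{The stubborn analysis is a dynamic analysis}
Let $W=W_i(\sigma)$. Enabled actions have no false test, so they belong to $W$. Let a remote action lead from $\sigma$ to $\tau$; it lies in $W\setminus A_i$. An action outside $W$ has a test that is false in $\sigma$ and is not enabled by any member of $W\setminus A_i$. This test is still false in $\tau$. So $W$ is closed under the defining rule in $\tau$, and $W_i(\tau)\subseteq W$.

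The control-flow set is closed under the rule as well. An action outside it has a false location test, and no remote action inside it enables that test. \qed

\paragraph{Proof of Proposition~\ref{pr:bug}}
(a) Call the actions $\alpha_1,\alpha_2$ and $\beta_1,\beta_2$. The run $\alpha_1\beta_1\beta_2$ violates the invariant. In $\sigma_0$, take $B=\{\alpha_1,\alpha_2,\beta_2\}$. The set $\{\alpha_1\}$ is a NES of both $\alpha_2$ and $\beta_2$, and $\alpha_1$ commutes with $\beta_1$. After $\alpha_1$, the only enabled member of $B$ is $\alpha_2$. So $\alpha_1$ passes the right test. Wherever $\beta_1$ is enabled, it passes with $B=\{\beta_1,\beta_2\}$.

Both steps therefore enter a pre-phase, and their targets are not stored. By induction, every stored state has $\mathtt x=0$ and the second thread at its start. Hence $\beta_2$ never fires.

(b) The violation occurs if the second thread takes the lock after \texttt{x:=1}. Directly after that commit, the left test holds with $B=A_1$. Indeed, \texttt{x:=1} now has an empty NES, and the first thread's lock left-commutes with all remote actions. For the other lock this is vacuous, since neither order of the two locks is executable. The longest transaction thus takes the lock, and the second thread never obtains it. \qed

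\paragraph{Proof of Lemma~\ref{lem:sq}}
(a) The action $\beta$ is live in $\sigma$ and does not disable $\alpha$. So $\beta\alpha$ is executable, and left-commutation gives the square. (b) The action $\beta$ is live in $\sigma'$, and right-commutation gives the square. (c) The source and target of the second $\alpha$-step arise from $\sigma$ and $\sigma'$ by the remote action $\beta$. So $W_i$ only shrinks at both ends, where $i$ is the thread of $\alpha$. \qed

\begin{lemma}\label{lem:keller}
Let two $\lm$-runs from one state have count vectors $v$ and $w$. They extend to a common state by $\lm$-runs with count vectors $\max(v,w)-v$ and $\max(v,w)-w$. The same holds for $\fr$.
\end{lemma}
\begin{proof}
Two left-moving steps from one state coincide if they belong to the same thread. Otherwise they form a square whose opposite sides are of the same kind, by Lemma~\ref{lem:sq}(a,c).

Move a single step of thread $i$ along a run using these squares. It cancels against the first $i$-step of the run if there is one, and otherwise survives to the end. Doing this in turn for each step of the other run proves the claim. \qed
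\end{proof}

\begin{lemma}\label{lem:sound}
Let $Z$ be a set of states with $\sigma_0\lm^*Z$. Suppose that $u\lm^*Z$ whenever a minimal committing path leads from $Z$ to $u$. If a bad state is reachable, then $Z$ contains one.
\end{lemma}
\begin{proof}
Let $\delta(\sigma)$ be the distance from $\sigma$ to a bad state. We first show by induction on $\delta(\sigma)$ that $\sigma\lm_i\sigma'$ implies $\delta(\sigma')\le\delta(\sigma)$. If $\sigma$ is bad, so is $\sigma'$, because the step does not enable $\varphi$. Otherwise a shortest path starts either with this very step, and we are done, or with a remote step to some $\tau$. In the latter case, Lemma~\ref{lem:sq}(a,c) gives a successor $\tau'$ of $\sigma'$ with $\tau\lm_i\tau'$. Then $\delta(\sigma')\le1+\delta(\tau')\le1+\delta(\tau)=\delta(\sigma)$.

So some $z\in Z$ has finite distance. Choose $z$ with the least distance, and suppose $\delta(z)>0$. A shortest path from $z$ contains a commit, since its last step disables $\varphi$. Let its first commit belong to thread $i$.

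The earlier steps of other threads are right-moving. By Lemma~\ref{lem:sq}(b,c), we can move them past all $i$-steps up to and including that commit, and the commit remains a commit. Thus some shortest path starts with a minimal committing $i$-path, say to $u$. Now $\delta(u)<\delta(z)$ and $u\lm^*Z$, contradicting the choice of $z$. \qed
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:pl}}
(a) This follows from Lemma~\ref{lem:sound}.

(b) Take a committing $i$-path from $\STR$. After its first commit it follows the post-phase, since a left-moving step is the only step of its thread. If the path ends within that post-phase, steps $\lm_i$ lead on to $\STR$. Otherwise it passes a state of $\STR$, from which a shorter committing path remains, and we use induction.

(c) Shrinking the analysis preserves both kinds of movers. \qed

\paragraph{Proof of Lemma~\ref{lem:shadow}}
Consider the path from $x$ through $\sigma$ to $u$. Whenever a step of another thread directly precedes an $i$-step, swap the two by Lemma~\ref{lem:sq}(b). By Lemma~\ref{lem:sq}(c), the other thread's step remains free, and an $i$-step that was a commit remains one. We obtain a committing $i$-path from $x$ to some $u_0$, followed by a run $u_0\fr^*u$ with the required count vector.

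Since $X$ is a placement, $u_0\lm_i^*x'$ for some $x'\in X$. The two runs from $u_0$ use disjoint sets of threads. Completing them with squares, by Lemma~\ref{lem:sq}(a,c), gives $u\lm_i^*u'$ and $x'\fr^*u'$ with the same counts. \qed

\subsection{The ratio}

\paragraph{Proof of Theorem~\ref{th:exp}}
We classify the steps in reachable states.
\begin{itemize}
\item In every non-initial state, worker 1 alone can get to execute $t_1$. So all steps of the manager are commits, and all its post-phases are empty.
\item Once worker $i$ has left $\bot$, some action of the manager is live for it: the manager is either enabled or is about to be unblocked by another worker. So $t_i$ is a commit and is not left-moving.
\item The step $c_i$ is a commit, because it enables some $a_{i,d}$.
\item Every $r_{i,k}$ is right-moving. It is left-moving iff $a_{i,k-1}$ is not live.
\end{itemize}

Under the static analysis, no $r_{i,k}$ is left-moving. All started workers are then stored at location $0$. This gives one state for each of $u_1,\dots,u_q$, two for each $v_{i,d}$, and $H$ in the final cycle.

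Now take a dynamic analysis and let worker $i$ have started. If the manager is at $v_{i,d}$, then $a_{i,d}$ is the only live action among $a_{i,0},\dots,a_{i,n}$. Every post-phase of worker $i$ then ends at $d$. Later none of these actions is live, and the post-phases end at $n$.

Call a state \emph{premature} if the manager is at some $v_{i,d}$ and worker $i$ is in $\{0,\dots,d-1\}$. We have shown that $\STR$ has no premature state.

The three transactions $s_{i,d}$, $\;c_ir_{i,1}\cdots r_{i,d}$ and $a_{i,d}$ take the manager from $u_i$ to $u_{i+1}$. They leave worker $i$ at $d$ and move no other worker. All their internal states are premature, so the shortcut never applies to them. By induction, every tuple in $\{0,\dots,n\}^q$ of worker locations is stored with the manager at $u_{q+1}$, and then at all $H$ locations of the cycle. \qed

\paragraph{Proof of Theorem~\ref{th:exact}(a)}
Let $X$ be a smallest placement. We claim that each state of $\STR$ is reached from $X$ by a free run with count vector in $\{0,\dots,n\}^p$. This holds for $\sigma_0$.

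Let it hold for $\sigma$, and let a longest transaction of $i$ lead from $\sigma$ to $\sigma'$. Let $u$ be the state after its \emph{last} commit. The rest of the transaction consists of at most $n$ free $i$-steps, and $i$ has no left-moving step in $\sigma'$. The state $u'$ of Lemma~\ref{lem:shadow} must therefore lie on this stretch. Appending the remainder of the stretch to $x'\fr^*u'$ proves the claim.

Fix $x\in X$. Let $F\subseteq\{0,\dots,n\}^p$ be the set of count vectors, within this box, of free runs from $x$. By Lemma~\ref{lem:keller}, the vector determines the end state. Call $v\in F$ \emph{$i$-maximal} if increasing $v_i$ alone never gives another member of $F$. If $v$ is not $i$-maximal, its state has a free $i$-step, again by Lemma~\ref{lem:keller}. Each state of $\STR\setminus\{\sigma_0\}$ ends a longest transaction, so its vector is $i$-maximal for some $i$.

Number the threads $1,\dots,p$ and charge each such vector to the least such $i$. Then $v_j<n$ for $j<i$, and $v_i$ is determined by the other entries. Each $x$ therefore accounts for at most
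\[
\sum_{i=1}^p n^{i-1}(n+1)^{p-i}=(n+1)^p-n^p
\]
states of $\STR\setminus\{\sigma_0\}$. \qed

\paragraph{Proof of Theorem~\ref{th:exact}(b)}
Every lock is right-moving, since it leaves all remote actions on its mutex disabled. An enabled lock is left-moving if no action on its mutex is live. It is not left-moving if a lock on that mutex is live.

Let $e_i$ be the number of prologue blocks that thread $i$ has completed. Call a state \emph{quiet} if each thread $i$ is either at the start of a prologue block, or in a loop block holding exactly $m_{i,1},\dots,m_{i,a}$ for some \emph{position} $a\le e_{i+1}$. From a quiet state, each thread can run alone forever, because no other thread holds a mutex that it still needs. The initial state is quiet.

Consider a transaction of $i$ from a quiet state. It takes the remaining locks of its block and releases them, reaching a quiet state. The release is a commit, because a remote lock on $g$ is live afterwards. There are two cases.
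\begin{itemize}
\item The next block is in the prologue. Thread $i-1$ can lock its first mutex, so the post-phase is empty.
\item The next block is in the loop. The locks on $m_{i,k}$ with $k\le e_{i+1}$ are left-moving, because thread $i+1$ has left the only other block using $m_{i,k}$. At position $e_{i+1}$ the state is quiet, and thread $i+1$ can lock the next mutex, which is $m_{i,e_{i+1}+1}$ or $g$. The post-phase ends there.
\end{itemize}
So all states of $\STR$ are quiet, and the post-phase length is $n$. Under the static analysis no lock is left-moving. All threads are then stored at the start of a block, giving $|\TR|\le(M+n)^p$.

Choose a loop block $b_j$ for each thread $j$. Choose also a vector $a\in\{0,\dots,n\}^p$ with $a_i=n$ for some $i$. There are $\Lambda M^p$ choices of blocks and vector. For $j=i+1,\dots,i+p-1$ in turn, do the following:
\begin{enumerate}
\item Let thread $j+1$, which has not moved yet, complete $a_j$ prologue blocks.
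\item Run transactions of thread $j$, at least one, until one ends in block $b_j$.
\end{enumerate}
Thread $j$ is then at position $e_{j+1}=a_j$ and does not move again. Finally, run thread $i$ in the same way until a transaction ends in $b_i$. Its position is $e_{i+1}=n=a_i$. All $\Lambda M^p$ choices thus occur in $\STR$. \qed

\subsection{Hardness}

\paragraph{Proof of Theorem~\ref{th:rule}}
Let $q=p-1$, and choose $H$ with
\[
H(n+1)^q>\rho\,(q(2n+3)+H).
\]
Let $P=P(q,n,H)$ have $N_0$ reachable states, and choose an integer $K>\rho N_0$. All these numbers are constants. Fix a deterministic linear bounded automaton with a $\mathsf{PSPACE}$-complete language. For an input $w$, extend $P$ to a program $P_w$ of polynomial size as follows.
\begin{itemize}
\item Worker $i$ gets local Booleans $y_i,y_i'$, initially false, and every $r_{i,k}$ executes $y_i:=y_i'$. For $1\le k\le n$, a self-loop $b_{i,k}$ at location $k-1$ tests $y_i$. It is never enabled in a reachable state.
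\item Every $t_i$ also tests $\neg\mathit{halt}$, for a new Boolean that is initially false.
\item For each $i$ and $d\ge1$, the manager gets a private branch from $v_{i,d}$, called a \emph{probe}. Its first action tests $\turn=0$ and sets $\mathit{halt}$. It then simulates the automaton on $w$ in local variables. On acceptance it executes $K$ skips, each in conflict with $b_{i,d}$. The branch has no further actions.
\end{itemize}

Outside the probes, the old steps are classified as in the proof of Theorem~\ref{th:exp}. Indeed, the $r_{i,k}$ commute with all new remote actions, and no remote action enables $y_i$. All probe actions other than the $K$ skips right-commute with every worker action.

Inside the probe from $v_{i,d}$, \emph{the action $b_{i,d}$ is live for the manager iff worker $i$ is at a location $k<d$}. If $k<d$, then $r_{i,k+1},\dots,r_{i,d}$ are live, and they enable every false test of $b_{i,d}$. If $k\ge d$, consider $c_i$, $t_i$, and the actions $r_{i,l},b_{i,l}$ with $l\le d$. Each has a false test that no action outside this list enables. So none of them is live.

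This has three consequences.
\begin{enumerate}
\item A probe entered from a state that is not premature contains no commit. So $\STR$ is the same for $P_w$ as for $P$, the post-phase length is $n$, and $\OPT\le N_0$.
\item If $w$ is rejected, no probe contains a commit. The set $\TR$ of $P$ is then a placement of $P_w$, and $\OPT\le q(2n+3)+H$.
\item If $w$ is accepted, a placement that contains a premature state has at least $K$ states. Each skip of the probe from that state is a commit, and no left-moving step of the manager follows it.
\end{enumerate}

Suppose a rule achieves the factor $\rho$. Its stored states form a placement, by the argument for Lemma~\ref{lem:pl}(b). If $w$ is accepted, it stores no premature state, by 1 and 3. If $w$ is rejected, it must store one. Otherwise the induction in the proof of Theorem~\ref{th:exp} yields $H(n+1)^q$ stored states, contradicting 2.

Until the first premature state is stored, the probes store nothing, so they do not influence the rule. We can therefore simulate the search up to that moment, or to its end, without entering any probe. This involves at most $N_0$ distinct states and takes polynomial time. The outcome decides whether $w$ is accepted. \qed

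\paragraph{Proof of Theorem~\ref{th:hard}}
Both parts use one construction, with the following data:
\begin{itemize}
\item a digraph $D$ with a sink $\top$ that is reachable from every node;
\item a set $I$ of items, each item $v$ having nodes $\mathit{in}(v)$ and $\mathit{out}(v)$;
\item a family $E$ of non-empty subsets of $I$ that covers $I$, and a number $H\ge1$.
\end{itemize}

The worker's locations are $\bot$ (initial), the nodes of $D$, and $\infty$. It has a skip for each arc of $D$, and skips $t\colon\top\to\infty$ and $t'\colon\infty\to\infty$. For each item $v$, an action $c_v\colon\bot\to\mathit{in}(v)$ tests $\turn=v$ and resets $\turn$ to its initial value $0\notin I$.

The manager first moves to some location $v\in I$, setting $\turn:=v$. For each $e\in E$ containing $v$, an action $a_{v,e}$ tests $\turn=0$ and enters a cycle of $H$ skips belonging to $e$. Both $t$ and $t'$ conflict with every action of the manager. The arcs leaving $\mathit{out}(v)$ wait for every $a_{v,e}$. The reachable state space has polynomial size.

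As in the proof of Theorem~\ref{th:exp}, the arcs are right-moving, and all other steps are commits. Only $c_v$ can be followed by a non-empty post-phase. This post-phase can continue from every node except $\mathit{out}(v)$ and $\top$.

For a placement, let $C_v$ be the set of nodes at which the worker is stored while the manager is at $v$. Then $C_v$ meets every path from $\mathit{in}(v)$ to $\mathit{out}(v)$ or $\top$. The placement must also contain:
\begin{itemize}
\item $\sigma_0$, and for each $v$ the two states with the manager at $v$ and the worker at $\bot$ or $\infty$;
\item for each $e$, every location of its cycle combined with every worker location in $\{\infty\}\cup\bigcup_{v\in e}C_v$.
\end{itemize}
Conversely, for any sets $C_v$ with this path property, the states just listed, together with those defining the $C_v$, form a placement. The optimum is therefore the minimum, over such sets, of
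\begin{equation}\label{eq:cost}
1+2|I|+\sum_{v\in I}|C_v|+H\sum_{e\in E}\Bigl(1+\Bigl|\bigcup_{v\in e}C_v\Bigr|\Bigr).
\end{equation}

(a) Take a graph $(I,E)$ without isolated vertices and with terminals $v_0,v_1,v_2$. Finding the least number of edges whose removal separates the terminals pairwise is NP-hard~\cite{djpsy}. Let $H=1$, and let $D$ be the path $0\to1\to2=\top$. Put $\mathit{in}(v_k)=\mathit{out}(v_k)=k$. For all other items, put $\mathit{in}(v)=0$ and $\mathit{out}(v)=2$.

Post-phases do not branch and have at most two steps. Optimal sets $C_v$ are singletons. They label the vertices with $0,1,2$, where $v_k$ has label $k$. So \eqref{eq:cost} equals $1+3|I|+2|E|$ plus the number of edges whose ends have different labels. The minimum of this last number is the optimal cut.

(b) Directed multicut asks for the least number $\mu$ of arcs of a digraph $\Gamma$ that meet all paths between given source--sink pairs. For every $\varepsilon>0$, it cannot be approximated within $2^{\Omega(\log^{1-\varepsilon}|\Gamma|)}$ unless $\mathsf{NP}\subseteq\mathsf{ZPP}$~\cite{ck}. We may assume $\mu\ge1$.

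Let $D$ be the line digraph of $\Gamma$, with an extra arc from every node to a new node $\top$. Create an item for each arc $f$ leaving a source and each arc $f'$ entering the matching sink, with $\mathit{in}=f$ and $\mathit{out}=f'$. Let $E=\{I\}$ and $H=|I|$.

For any placement, $\bigcup_vC_v\setminus\{\top\}$ is a multicut. By \eqref{eq:cost}, its size is at most $1/H$ times the size of the placement. Conversely, let every $C_v$ be an optimal multicut together with $\top$. This gives a placement of size $1+H(2\mu+5)\le8H\mu$. A placement within ratio $\rho$ thus yields a multicut within ratio $8\rho$. Since $N$ is polynomial in $|\Gamma|$, applying the cited bound with $\varepsilon/2$ completes the proof. \qed

\subsection{Resumption}

\paragraph{Proof of Theorem~\ref{th:res}}
All states of $\RES$ are reachable, so Lemma~\ref{lem:sound} gives the first claim.

For the second, let $X$ be a placement and let $Z$ be the set of states reached from $X$ by free runs. By Lemma~\ref{lem:shadow},
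\begin{equation}\label{eq:star}
u\lm^*Z\quad\text{whenever a committing path leads from $Z$ to $u$.}
\end{equation}
It suffices to show that $C(y)$ meets $Z$ for every $y\in\RES$. For if $x\fr^*z\in C(y)$ with $x\in X$, then $\rep(x)=y$.

\smallskip\noindent\emph{Step 1: if $\sigma\lm^*Z$, then $C(\sigma)$ meets $Z$.}
Among the states $z\in Z$ with $\sigma\lm^*z$, take one of least $\lm$-distance to $C(\sigma)$. Suppose this distance is positive, and let $z\lm z'$ start a shortest run. If the step is right-moving, then $z'\in Z$, a contradiction. Otherwise it is a commit, and \eqref{eq:star} gives $z'\lm^*z''\in Z$. By Lemma~\ref{lem:keller}, $z''$ is at least as close to $C(\sigma)$ as $z'$, again a contradiction.

\smallskip\noindent\emph{Step 2: induction over the search.}
Since $\sigma_0\in Z$, Step 1 covers $\rep(\sigma_0)$. Let $y\in\RES$ and $z\in C(y)\cap Z$, and let a committing $i$-path $\pi$ lead from $y$ to $u$. By Step 1, it suffices to show $u\lm^*Z$.

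We transport $\pi$ along a closed run $y\lm^*z\lm^*y$, one step at a time.
\begin{itemize}
\item A step of another thread shifts $\pi$ to a path with the same actions, by Lemma~\ref{lem:sq}(a,c). Right-moving steps of $\pi$ stay right-moving.
\item A step of $i$ is the first step of $\pi$, and we delete it.
\item Once $\pi$ is empty, each step simply moves its only state.
\end{itemize}
In every case, the end of $\pi$ stays put or moves by a step $\lm$.

If the closed run contains a step of $i$, then $\pi$ is empty after enough rounds. Hence $u\lm^*y\lm^*z$. Otherwise one round returns $\pi$ itself, because actions are deterministic. The copy of $\pi$ at $z$ must then be committing: if its last step were right-moving, it would still be so after the return to $y$. By \eqref{eq:star}, the end of that copy reaches $Z$ by steps $\lm$, and hence so does $u$. \qed

\end{document}
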